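# Exact orders and areas of attraction for asynchronous Newton-Schulz type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous Newton-Schulz type methods solve $F(x)=0$ by updating $x$ and an approximate inverse Jacobian without synchronization. Pott proved local convergence to a regular root, with order at least $2^{1/(2(s+t+1))}$ if no delay exceeds $s$ and every component is updated within any $t+1$ steps. We determine the worst-case local speed for each admissible schedule separately. Up to constant factors, the number of correct digits is given by a recursion of sums and minima. This bound is attained in Pott's class for every admissible schedule, and by the Schulz update itself whenever all entries of a Jacobian are evaluated at one point.

In particular, the exact worst-case order is $((1+\sqrt5)/2)^{1/(s+t+1)}$. For data of age up to $cj$ at time $j$, local superlinear convergence is guaranteed if and only if $c<(3-\sqrt5)/2$. We also treat four separate delay bounds and Hölder conditions at the root, and we characterize the schedules of $x$ which by themselves guarantee superlinear convergence. Finally, suppose that the rows of the inverse are read and written as units and each Jacobian is evaluated at one point. We find the exact area of attraction valid in all dimensions. For an initial inverse with residual at most $1/3$, its radius in the maximum norm is $1/(8L)$, where $L$ is the affine invariant Lipschitz constant of $F'$ at the root.

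**Key words:** Asynchronous iterations, nonlinear equations, Schulz' method, order of convergence, area of attraction.

**AMS(MOS) subject classification.** 65H10, 65J15, 65Y05.

## 1 Introduction

Baudet [1] modelled asynchronous computations by fixed point iterations in which each step rewrites some components and may use outdated data. We recall the version with memory.

**Definition 1.1** Let $\mathcal I$ be a finite set and let $G$ be an $\mathbb R^{\mathcal I}$-valued function of $m$ arguments from $\mathbb R^{\mathcal I}$. A *schedule* consists of sets $J_j\subset\mathcal I$ and integers $0\le s^l_\iota(j)\le j$, the *read indices*, where $j\ge0$, $\iota\in\mathcal I$ and $1\le l\le m$. Write $z^l[j]$ for the vector with components $z_\iota(s_\iota^l(j))$. The *asynchronous iteration* with initial value $z(0)$ is
$$z_\iota(j+1)=\begin{cases}G_\iota(z^1[j],\dots,z^m[j]),&\iota\in J_j,\\ z_\iota(j),&\iota\notin J_j.\end{cases}\tag{1}$$

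**Definition 1.2**

(i) A schedule is *admissible* if all $s^l_\iota(j)$ tend to infinity and every $\iota$ lies in infinitely many $J_j$.

(ii) It is *$(s,t)$-regulated* if always $j-s^l_\iota(j)\le s$ and $J_j\cup\dots\cup J_{j+t}=\mathcal I$.

(iii) The *depths* $d_\iota(j)$ are the iterates (1) with initial value $0$, where an update assigns one plus the smallest component of the $m$ arguments. We put $d(j)=\min_\iota d_\iota(j)$.

For an admissible schedule $d(j)\to\infty$. Indeed, if $d(j)\ge k$ for $j\ge j_0$, then eventually every component has been recomputed from data of index at least $j_0$, and from then on $d(j)\ge k+1$. For a regulated schedule, every component present at time $j\ge s+t+1$ was computed from data of index at least $j-(s+t+1)$. Hence, by induction,
$$d(j)\ge\lfloor j/(s+t+1)\rfloor.\tag{2}$$

**Definition 1.3** The *rate* and the *order* of a sequence $z(j)\to z^*$ are
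$$\mathcal R=\limsup_{j\to\infty}\|z(j)-z^*\|^{1/j},\qquad \mathcal O=\liminf_{j\to\infty}\big(-\log\|z(j)-z^*\|\big)^{1/j}.$$
The convergence is *superlinear* if $\mathcal R=0$.

Throughout, $\|\cdot\|$ is the maximum norm for vectors and the induced row sum norm for matrices. The vector $\mathbf 1$ has all components equal to one.

Pott applied (1) to $F(x)=0$ with $z=(x,X)$, where $X$ approximates the inverse Jacobian. The vector $x$ is updated by $G_1=x^1-X^1F(x^1)$, and $X$ by a second operator $G_2$. His main theorem gives the following.

**Theorem 1.4** ([11, Theorem 3.1]) *Let $F$ be continuously differentiable near a root $\xi$, let $A=F'(\xi)$ be nonsingular, and let $\|F'(x)-A\|=O(\|x-\xi\|)$. Suppose that near $(\xi,A^{-1})$*
$$\|G_2-A^{-1}\|\le K_0\max_l\|x^l-\xi\|+K_1\max_l\|X^l-A^{-1}\|^2.\tag{3}$$
*Then every admissible iteration started close enough to $(\xi,A^{-1})$ converges to this point. If the part of the schedule belonging to $x$ is regulated, $x(j)$ converges superlinearly. If the whole schedule is $(s,t)$-regulated, then $\mathcal O\ge2^{1/(2(s+t+1))}$.*

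The underlying synchronous iteration is Moser's method [10], whose order is known to be at least the golden ratio; see [7]. Ulm [14], Helfrich [8] and Hald [7] obtain order two by letting one of the two updates wait for the other, and [5] treats Hölder derivatives. Frommer [6] transfers orders of total step methods to chaotic iterations. Schmidt [12] and Burmeister and Schmidt [4] derive orders of coupled error sequences from relations between exponents. Bojańczyk [3] optimizes an asynchronous Newton method, and Wu et al. [15] find optimal rates of first order methods under growing delays. Invariant boxes and the counting of epochs are standard tools [2].

Thus neither the golden ratio nor the passage to exponents is ours. Our contribution is an estimate for each individual schedule together with a matching lower bound, the exact orders and thresholds which follow from it, and an exact area of attraction for row-wise schedules. We have not found these in the literature. The proofs do not use Theorem 1.4.

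## 2 Newton-Schulz type algorithms

Fix $0<\theta\le1$. The case $\theta=1$ is that of [11].

**Definition 2.1** A root $\xi\in\mathbb R^n$ of $F$ is *$\theta$-regular* if $F$ is continuously differentiable near $\xi$, $A=F'(\xi)$ is nonsingular, and near $\xi$
$$\|A^{-1}(F'(x)-A)\|\le L\|x-\xi\|^\theta.\tag{4}$$

We write $z^*=(\xi,A^{-1})$, $e=x-\xi$ and $E=A^{-1}-X$. Integration of (4) along a segment gives
$$\|A^{-1}(F(x)-Ae)\|\le L\|e\|^{1+\theta}.\tag{5}$$

The speed of an iteration depends on which data enter each update, so we record this information.

**Definition 2.2** A *pattern* consists of a nonempty set $N\subset\{1,\dots,m\}$ and, for each matrix position $(i,k)$, two nonempty sets $P_{ik},Q_{ik}$ of triples $(l,p,q)$. Put $|E|_P=\max_{(l,p,q)\in P}|E^l_{pq}|$. An operator $G_2$ *has this pattern* if, for all arguments near $z^*$,
$$|(G_2-A^{-1})_{ik}|\le K_0\max_{l\in N}\|e^l\|^\theta+K_1|E|_{P_{ik}}|E|_{Q_{ik}}.\tag{6}$$

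For $\theta=1$ and all sets as large as possible, (6) is equivalent to (3).

**Algorithm: Asynchronous Newton-Schulz type iteration.** Run (1) on $\mathcal I=\{1,\dots,n\}\cup\{1,\dots,n\}^2$ with $G=(G_1,G_2)$, where $G_1=x^1-X^1F(x^1)$ and $G_2$ satisfies (6).

The main example is Pott's version of the iteration of Schulz [13], which we call the *Schulz operator*. Here $m=n^2+1$, $Y$ denotes the matrix in the second argument, and
$$G_2=2Y-YMY,\qquad M_{pq}=F'(x^{(p-1)n+q+1})_{pq}.$$
A schedule has a *common Jacobian point* if $s^l_p(j)=s^2_p(j)$ for all $l\ge2$, $1\le p\le n$ and $j\ge0$. Then $M=F'(x^2)$, where the components of $x^2$ may still have different ages.

With $H=A^{-1}-Y$, direct multiplication gives
$$G_1-\xi=E^1Ae^1-X^1(F(x^1)-Ae^1),\qquad A^{-1}-G_2=HAH+Y(M-A)Y.\tag{7}$$
So the Schulz operator satisfies (6) with $N=\{2,\dots,m\}$, with $P_{ik}$ the $i$-th row of $Y$, and with $Q_{ik}$ the $k$-th column of $Y$. We always use this pattern for it. By (5) and (7), near $z^*$ we also have
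$$|(G_1-\xi)_i|\le C_0\|e^1\|\max_k|E^1_{ik}|+C_1\|e^1\|^{1+\theta}.\tag{8}$$

Choose first $\sigma>0$ and then $\rho>0$ so small that (6) and (8) hold whenever all $\|e^l\|\le\rho$ and $|E^l_{ik}|\le\sigma$, and that
$$C_0\sigma+C_1\rho^\theta\le1,\qquad K_0\rho^\theta+K_1\sigma^2\le\sigma.\tag{9}$$
For $0<\delta<1$ let $B_\delta=\{(x,X):\|e\|\le\rho\delta,\ |E_{ik}|\le\sigma\delta^\theta\text{ for all }i,k\}$.

**Definition 2.3** The *exponents* $a_i(j),b_{ik}(j)$ of a schedule and a pattern are the iterates (1) with $a_i(0)=1$, $b_{ik}(0)=\theta$ and the operator
$$\begin{aligned}\Gamma_i&=\mu+\min\{\theta\mu,\ \min_k b^1_{ik}\},\qquad \mu=\min_p a^1_p,\\ \Gamma_{ik}&=\min\Big\{\theta\min_{l\in N}\min_p a^l_p,\ \min_{P_{ik}}b+\min_{Q_{ik}}b\Big\}.\end{aligned}\tag{10}$$
We put $\alpha(j)=\min_i a_i(j)$.

There are four ways in which one part of $z$ enters the update of another, and each may have its own delay.

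**Definition 2.4** Let $r_1,\dots,r_4$ be integer functions with $0\le r_\nu(j)<j$ for $j\ge1$ and $r_\nu(j)\to\infty$. An admissible schedule *has lags* $r$ if the following holds for all large $j$.

- The last update of $x_i$ before time $j$ read $x^1$ at indices $\ge r_1(j)$, and row $i$ of $X^1$ at indices $\ge r_2(j)$.
- The last update of $X_{ik}$ before time $j$ read the $x^l$, $l\in N$, at indices $\ge r_3(j)$, and the entries in $P_{ik}\cup Q_{ik}$ at indices $\ge r_4(j)$.

For the Schulz operator, the *extremal* schedule has $J_j=\mathcal I$ for all $j$. Its step $j-1$ reads $x^1$ at $r_1(j)$ and $X^1$ at $r_2(j)$, and for $l\ge2$ it reads $x^l$ at $r_3(j)$ and $X^l$ at $r_4(j)$.

We shall use the number $\varphi=(1+\sqrt{1+4\theta})/2$, which satisfies $\varphi^2=\varphi+\theta$ and $1<\varphi<2$, and the function
$$\Phi(w)=\min\{(1+\theta)w_1,\ w_1+\theta w_2w_3,\ 2w_4\}.$$

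**Lemma 2.5** *Let $w\in(0,1)^4$ and let $f(j)$ be positive and nondecreasing.*

*(i) Suppose that the schedule has lags $r$, that $f(r_\nu(j))\ge w_\nu f(j)$ for all $\nu$ and large $j$, and that $\Phi(w)\ge1$. Then all exponents at time $j$ are at least $cf(j)$, for some $c>0$.*

*(ii) Suppose that the schedule is extremal, that $f(r_\nu(j))\le w_\nu f(j)$ for all $\nu$ and large $j$, and that $\Phi(w)\le1$. Then $\alpha(j)\le Cf(j)$ for some $C$.*

**Proof.** (i): We show $a_i(j)\ge cf(j)$ and $b_{ik}(j)\ge c\theta w_3f(j)$, choosing $c$ so that this holds until the assumptions become valid. Afterwards (10) gives, by induction,
$$a_i(j)\ge cf(j)\big(w_1+\min\{\theta w_1,\theta w_2w_3\}\big),\qquad b_{ik}(j)\ge c\theta w_3f(j)\min\{1,2w_4\}.$$
Since $\Phi(w)\ge1$, the claim follows.

(ii): All $a_i(j)$ equal $\alpha(j)$, and all $b_{ik}(j)$ have a common value $\beta(j)$. Put $\kappa=\theta w_3$ if one of the first two terms of $\Phi(w)$ is at most $1$. Otherwise $2w_4\le1$, and we put $\kappa=(1-w_1)/w_2$. In both cases
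$$w_1+\min\{\theta w_1,\kappa w_2\}\le1,\qquad \min\{\theta w_3,2\kappa w_4\}\le\kappa.$$
For large $C$, induction in (10) now gives $\alpha(j)\le Cf(j)$ and $\beta(j)\le C\kappa f(j)$. □

Finally, the *$x$-part* of a schedule consists of the sets $J_j\cap\{1,\dots,n\}$ and the indices $s^1_p(j)$, $1\le p\le n$. It is itself a schedule with $m=1$. We denote its depths by $d^x_i(j)$ and $d^x(j)$.

## 3 Main results

**Theorem 3.1** *Let $\xi$ be a $\theta$-regular root, let $G_2$ satisfy (6), and let the schedule be admissible.*

*(i) An iteration started in $B_\delta$ stays there, converges to $z^*$, and satisfies for all $j$*
$$|e_i(j)|\le\rho\,\delta^{a_i(j)},\qquad |E_{ik}(j)|\le\sigma\,\delta^{b_{ik}(j)}.\tag{11}$$
*Any iteration converging to $z^*$ satisfies (11) for some $\delta<1$ and all large $j$.*

*Moreover, every iteration converging to $z^*$ has the following properties.*

*(ii) $\mathcal O\ge\varphi^{\liminf d(j)/j}$. For an $(s,t)$-regulated schedule,*
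$$\mathcal O\ge\varphi^{1/(s+t+1)}.\tag{12}$$

*(iii) For lags $r_\nu(j)=\max\{0,j-\ell_\nu\}$ with positive integers $\ell_\nu$, we have $\mathcal O\ge\tau$, where $\tau>1$ is the unique solution of*
$$\Phi(\tau^{-\ell_1},\dots,\tau^{-\ell_4})=1.$$
*For lags $r_\nu(j)=\lfloor\lambda_\nu j\rfloor$ with $0<\lambda_\nu<1$, we have $\|z(j)-z^*\|\le\exp(-cj^\gamma)$ for some $c>0$ and all large $j$, where $\gamma>0$ is the unique solution of*
$$\Phi(\lambda_1^\gamma,\dots,\lambda_4^\gamma)=1.$$

*(iv) If $\liminf d^x(j)/j>0$, then $x(j)$ converges superlinearly.*

**Proof.** (i): All exponents are positive, with $a_i(j)\ge1$ and $b_{ik}(j)\ge\theta$. Hence (11) implies $z(j)\in B_\delta$, and by the product form of $B_\delta$ the arguments read in step $j$ lie there too. If (11) holds up to time $j$, then (6), (8) and (9) give
$$|(G_1-\xi)_i|\le\rho(C_0\sigma+C_1\rho^\theta)\delta^{\Gamma_i}\le\rho\delta^{\Gamma_i},\qquad |(G_2-A^{-1})_{ik}|\le(K_0\rho^\theta+K_1\sigma^2)\delta^{\Gamma_{ik}}\le\sigma\delta^{\Gamma_{ik}}.$$
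This proves (11) by induction.

Next we show
$$a_i(j)\ge\varphi^{d_i(j)},\qquad b_{ik}(j)\ge\theta\varphi^{d_{ik}(j)-1}.\tag{13}$$
This is true for $j=0$. If $\Delta$ is the smallest depth read in a step, then by induction
$$\Gamma_i\ge\varphi^\Delta+\theta\varphi^{\Delta-1}=\varphi^{\Delta+1},\qquad\Gamma_{ik}\ge\min\{\theta\varphi^\Delta,2\theta\varphi^{\Delta-1}\}=\theta\varphi^\Delta.$$
So (13) holds, and $d(j)\to\infty$ gives convergence.

Now let an arbitrary iteration converge to $z^*$. Choose $j_1$ with $z(j)\in B_{1/2}$ for $j\ge j_1$. Choose $j_2\ge j_1$ such that the steps $j\ge j_2$ read only indices $\ge j_1$. If $\delta$ is close enough to $1$, then (11) holds for $j_1\le j\le j_2$. The induction above extends it to all later $j$.

(ii): Combine (11), (13) and (2).

(iii): The function $\Phi$ is continuous, increases strictly when all arguments increase, and has the values $\Phi(0)=0$ and $\Phi(1,1,1,1)=1+\theta$. So $\tau$ and $\gamma$ exist and are unique. In the first case apply Lemma 2.5(i) with $f(j)=\tau^j$ and $w_\nu=\tau^{-\ell_\nu}$. In the second take $w_\nu=\lambda_\nu^\gamma$ and $f(j)=(j+c_0)^\gamma$, where $c_0=\max_\nu(1-\lambda_\nu)^{-1}$. This is allowed because $\lfloor\lambda_\nu j\rfloor+c_0\ge\lambda_\nu(j+c_0)$. Then use (11).

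(iv): Let $0<\varepsilon<1$. By (8) and convergence, there is a $j_0$ such that $|e_i(j+1)|\le\varepsilon\|e^1[j]\|$ for $j\ge j_0$ and $i\in J_j$. Choose $C$ with $|e_i(j)|\le C\varepsilon^{d^x_i(j)}$ for $j\le j_0$. By induction this holds for all $j$. The rate of $x(j)$ is therefore at most $\varepsilon^{\liminf d^x(j)/j}$. Let $\varepsilon\to0$. □

For $\theta=1$, (12) replaces the base $\sqrt2$ of Theorem 1.4 by $1.618\ldots$. By (2), part (iv) contains the case of a regulated $x$-part. The next theorem shows that none of these estimates can be improved. The difficulty is to exclude cancellation between the two terms in each of the identities (7), over infinitely many steps of an arbitrary schedule.

**Theorem 3.2** *Let $n\ge1$ and $0<\theta\le1$. All functions below have the $\theta$-regular root $0$.*

*(i) For every pattern there are $F$ and an operator $G_2$ with this pattern such that the following holds. For every admissible schedule and every initial value close enough to $z^*$ whose errors $e_i(0),E_{ik}(0)$ are positive, there is an $\eta\in(0,1)$ with*
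$$e_i(j)\ge\eta^{a_i(j)},\qquad E_{ik}(j)\ge\eta^{b_{ik}(j)}\qquad\text{for all }i,k,j.\tag{14}$$

*In the remaining parts $G_2$ is the Schulz operator, and each assertion holds for some initial values arbitrarily close to $z^*$.*

*(ii) For every admissible schedule with a common Jacobian point there is an $F$ for which (14) holds.*

*(iii) For all $s,t\ge0$ there is an $(s,t)$-regulated schedule for which $F_i(x)=x_i+x_i|x_i|^\theta$ gives equality in (12). For the lags of Theorem 3.1(iii), the extremal schedule and a suitable $F$ give $\mathcal O=\tau$, respectively $\|e(j)\|\ge\exp(-Cj^\gamma)$ for $j\ge1$.*

*(iv) Every admissible $x$-part with $\liminf d^x(j)/j=0$ belongs to an admissible schedule for which, with a suitable $F$, the sequence $x(j)$ converges with $\mathcal R=1$.*

**Proof.** (i): Let $A=I+\mathbf 1\mathbf 1^T$. This matrix is nonsingular and all its entries are at least $1$. Put
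$$F_0(x)=Ax-\|x\|_2^{1+\theta}A\mathbf 1,\qquad (A^{-1}-G_2)_{ik}=\max_{l\in N}\|e^l\|^\theta+|E|_{P_{ik}}|E|_{Q_{ik}}.$$
Then $0$ is a $\theta$-regular root of $F=F_0$, and (6) holds. Take $\sigma$ so small that the vectors $XA\mathbf 1=\mathbf 1-EA\mathbf 1$ and $\mathbf 1^TAX=\mathbf 1^T-\mathbf 1^TAE$ have entries at least $1/2$ on each $B_\delta$. By (7),
$$G_1=E^1Ae^1+\|e^1\|_2^{1+\theta}X^1A\mathbf 1.$$
For arguments in $B_\delta$ with positive errors we therefore have
$$\begin{aligned}(G_1)_i&\ge\tfrac14\|e^1\|\max\{\|e^1\|^\theta,\ \max_kE^1_{ik}\},\\ (A^{-1}-G_2)_{ik}&\ge\tfrac14\max\Big\{\max_{l\in N}\|e^l\|^\theta,\ |E|_{P_{ik}}|E|_{Q_{ik}}\Big\}.\end{aligned}\tag{15}$$
An iteration started in $B_\delta$ stays there by Theorem 3.1(i). Choose $\eta\in(0,1)$ such that
$$e_i(j)\ge16^{1/\theta}\eta^{a_i(j)},\qquad E_{ik}(j)\ge4\eta^{b_{ik}(j)}\tag{16}$$
holds for $j=0$. If (16) holds for the data of a step, the right sides of (15) are at least $16^{1/\theta}\eta^{\Gamma_i}$ and $4\eta^{\Gamma_{ik}}$. So (16) holds for all $j$, and (14) follows.

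(ii): Keep $A$ and $F_0$. We first replace the Jacobian by the matrix
$$M_0(y)=A+\|y\|^\theta A\mathbf 1\mathbf 1^TA,$$
that is, we use the auxiliary operator $G_2^0=2Y-YM_0(x^2)Y$. By (7),
$$A^{-1}-G_2^0=HAH+\|x^2\|^\theta(YA\mathbf 1)(\mathbf 1^TAY).$$
If $H$ has positive entries, then $(HAH)_{ik}\ge\max_pH_{ip}\max_qH_{qk}$. Hence $G_2^0$ satisfies (6) and (15) with $N=\{2\}$ and the row and column sets of the Schulz operator. For a schedule with a common Jacobian point, this pattern gives the same exponents as that of the Schulz operator. By the proof of (i), the auxiliary iteration satisfies (11) and (14).

It remains to realize this iteration by a function. Run it from a sequence of initial values in $B_{1/\nu}$, $\nu=2,3,\dots$, all with positive errors. Let $Z$ be the set of all vectors $x^1[j]$ and $x^2[j]$ occurring in these runs. They are nonzero. Only finitely many of them lie outside any neighborhood of $0$, because the $\nu$-th run stays in $B_{1/\nu}$ and every run converges. So there are disjoint closed balls with centers $y\in Z$ and radii $0<\varepsilon_y\le\|y\|/2$.

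Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near $0$. Define
$$F(x)=F_0(x)+\sum_{y\in Z}\chi\Big(\frac{x-y}{\varepsilon_y}\Big)\big(M_0(y)-F_0'(y)\big)(x-y).$$
The sum is locally finite away from $0$. We have $\|M_0(y)-F_0'(y)\|\le C\|y\|^\theta$, and $\|y\|\le2\|x\|$ on the ball around $y$. The sum is therefore $O(\|x\|^{1+\theta})$, and its derivative is $O(\|x\|^\theta)$. Thus $F$ is continuously differentiable, $F'(0)=A$, and $0$ is a $\theta$-regular root.

On $Z$ we have $F=F_0$ and $F'=M_0$. By induction on $j$, the Newton-Schulz iterations for $F$ coincide with the auxiliary runs.

(iii): Extremal schedules are admissible and have a common Jacobian point. So the second assertion follows from (ii), Theorem 3.1(iii) and Lemma 2.5(ii), applied with $f(j)=\tau^j$ or $f(j)=\max\{1,j\}^\gamma$.

For the first assertion put $T=s+t+1$ and write $j=kT+i$ with $0\le i<T$. If $i<t$, let $J_j=\emptyset$ and let all read indices be $j$. If $i\ge t$, let $J_j=\mathcal I$ and let all read indices be $kT+t$. This schedule is $(s,t)$-regulated, and $z(kT)$ is the $k$-th synchronous iterate.

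Start with $x=u_0\mathbf 1$ and $X=(1-v_0)I$. As long as $u_k>0$, the synchronous iterates have the same form, with
$$u_{k+1}=u_k\big(v_k-(1-v_k)u_k^\theta\big),\qquad v_{k+1}=v_k^2+(1+\theta)(1-v_k)^2u_k^\theta.$$
Take $\sigma^\theta\le1/4$, and start in $B_{1/2}$ with $u_0>0$ and $u_0^\theta\le v_0/2$. If $u_k>0$ and $u_k^\theta\le v_k/2$, then
$$\tfrac12u_kv_k\le u_{k+1}\le u_kv_k,\qquad v_{k+1}\ge\tfrac12u_k^\theta,\qquad u_{k+1}^\theta\le\tfrac14u_k^\theta\le\tfrac12v_{k+1}.$$
So these inequalities hold for all $k$, and $u_{k+1}\ge u_ku_{k-1}^\theta/4$ for $k\ge1$. The positive numbers $y_k=-\log u_k+\theta^{-1}\log4$ then satisfy $y_{k+1}\le y_k+\theta y_{k-1}$. Hence $y_k=O(\varphi^k)$, and $\mathcal O\le\varphi^{1/T}$.

(iv): Choose $j_1<j_2<\dots$ with $2^\nu(1+d^x(j_\nu))/j_\nu\to0$. Update all of $X$ exactly in the steps $j_\nu$. Let every read index of step $j$ that does not belong to the $x$-part be $j$. This schedule is admissible and has a common Jacobian point.

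An update of $X$ at most doubles the largest exponent $b$. Thus $b_{ik}(j)\le2^\nu$ for $j\le j_\nu$. Induction in (10) gives $a_i(j)\le1+2^\nu d_i^x(j)$ for $j\le j_\nu$, and so $\alpha(j_\nu)/j_\nu\to0$. For the function supplied by (ii), $\|e(j_\nu)\|^{1/j_\nu}\ge\eta^{\alpha(j_\nu)/j_\nu}\to1$. □

By (11) and (14), $a_i(j)$ is, up to constant factors, the worst-case number of correct digits of $x_i(j)$. We mention three consequences for $\theta=1$.

First, the order in (12) is attained by the polynomials $F_i=x_i+x_i^2$, since the iterates in the example are positive.

Second, suppose that only the Jacobians are slow, say $\ell_1=\ell_2=\ell_4=1$ and $\ell_3=\ell$. The exact order then solves $\tau^\ell(\tau-1)=1$, so $\log\tau\sim(\log\ell)/\ell$ as $\ell\to\infty$. Theorem 1.4 gives only $\log\mathcal O\ge(\log2)/(2\ell)$.

Third, if all $\lambda_\nu$ equal $\lambda$, then $\gamma=\log\varphi/\log(1/\lambda)$. Superlinear convergence is guaranteed exactly when $\gamma>1$, that is, when $1-\lambda<(3-\sqrt5)/2$. The remark in [11] that admissibility can suffice for superlinear convergence therefore needs a restriction on the growth of the delays.

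We turn to the area of attraction of the Schulz operator. Call a schedule *row-wise* if it has a common Jacobian point, each $J_j$ contains a row of $X$ entirely or not at all, and $s^l_{(i,k)}(j)$ does not depend on $k$. Put
$$h(v)=\frac{v(1-v)}{(1+v)^2}.$$
Since $h'(v)=(1-3v)/(1+v)^3$, this function increases on $[0,1/3]$ to the value $1/8$ and then decreases.

**Theorem 3.3** *Let $G_2$ be the Schulz operator. Let $u>0$, $v\ge0$ and $V=\max\{v,1/3\}$. Consider initial values with*
$$L\|x(0)-\xi\|^\theta\le u,\qquad\|I-X(0)A\|\le v.\tag{17}$$

*(i) Suppose $u\le h(V)$. Let $\xi$ be a $\theta$-regular root, and let $F$ be continuously differentiable and satisfy (4) on the ball $L\|x-\xi\|^\theta\le u$. Then every admissible row-wise iteration with (17) converges to $z^*$, and so obeys the estimates of Theorem 3.1.*

*(ii) Suppose $u>h(V)$. Then there are a dimension $n$, a $C^\infty$ function $F$ satisfying (4) on $\mathbb R^n$, a regulated row-wise schedule and an initial value with (17) such that $\|x(j)\|\to\infty$.*

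**Proof.** Put $R=I-XA$ and $D=A^{-1}(M-A)$. From (7),
$$G_1-\xi=Re-(I-R)A^{-1}(F(x)-Ae),\qquad I-G_2A=R^2+(I-R)D(I-R).\tag{18}$$
In the first identity $x,e,R$ belong to the first argument. In the second, $R$ belongs to $Y$ and $R^2$ is its square.

(i): Since $h(V)\ge u>0$, we have $V<1$. Suppose that all arguments satisfy $L\|e\|^\theta\le u$ and $\|R\|\le V$. By (4), (5) and (18),
$$\|G_1-\xi\|\le\big(V+(1+V)u\big)\|e^1\|\le\frac{2V}{1+V}\|e^1\|,\qquad\|I-G_2A\|\le V^2+(1+V)^2u\le V.$$
Row $i$ of $R$ depends only on row $i$ of $X$. So the two bounds on the arguments restrict each component of $x$ and each row of $X$ separately, and a row-wise iteration preserves them.

By admissibility, $\bar e=\limsup\|e(j)\|$ satisfies $\bar e\le\frac{2V}{1+V}\bar e$, so $\bar e=0$. Then $D\to0$, and $\bar R=\limsup\|R(j)\|$ satisfies $\bar R\le\bar R^2$. As $\bar R\le V<1$, we get $\bar R=0$.

(ii): If $v\ge1$, replace it by a number slightly below $1$, which preserves $u>h(V)$. Choose $\tilde u$ with $h(V)<\tilde u<u$, and define
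$$v_0=v,\qquad c_k=\tilde u(1+v_k),\qquad v_{k+1}=v_k^2+c_k(1+v_k).$$
The maximum of $h$ on $[v,\infty)$ is $h(V)$. Hence
$$v_{k+1}-v_k=(1+v_k)^2(\tilde u-h(v_k))\ge\tilde u-h(V)>0.$$
Fix $K$ with $c:=c_K>1$. We shall construct an iteration with $A=I$ in which a row of $R$ attains the norms $v_0,\dots,v_K$.

*Step 1: polynomials without cancellation.* Take noncommuting letters $g_0,\dots,g_K$. Define polynomials $\pi_k$ and sets of words $W_k$ by
$$\begin{aligned}\pi_0&=vg_0,&\pi_{k+1}&=\pi_k^2+c_kg_{k+1}(1-\pi_k),\\ W_0&=\{g_0\},&W_{k+1}&=W_kW_k\cup\{g_{k+1}\}\cup g_{k+1}W_k.\end{aligned}$$
Then $\pi_k$ is a combination of words from $W_k$, and these have lengths between $1$ and $2^k$.

We claim that a word has at most one factorization into elements of $W_k$. This is clear for $k=0$. Given a product of elements of $W_{k+1}$, cut it in front of every letter $g_{k+1}$; each such letter must begin a factor. The initial piece has a unique factorization over $W_k$, and its factors must be grouped in pairs. Every other piece is $g_{k+1}$ followed by a uniquely determined product of elements of $W_k$. If their number is even, the first factor of the piece is $g_{k+1}$. If it is odd, the first factor lies in $g_{k+1}W_k$. The remaining elements must again be grouped in pairs. This proves the claim.

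Consequently no cancellation occurs in $\pi_k^2$, and the three sets forming $W_{k+1}$ are disjoint. By induction, the moduli of the coefficients of $\pi_k$ sum to $v_k$.

*Step 2: the matrices.* Index the coordinates by the words of length at most $\Lambda$, ordered by length. Choose $\Lambda\ge2^K$ so large that their number $n$ satisfies $Kn+1\le2^n-1$. We identify row vectors with polynomials. We write $\mathbf 1_\omega$ for the unit vector of the word $\omega$, and $\emptyset$ for the empty word.

Let row $\omega$ of $R(0)$ be $v\,\omega g_0$ if $|\omega|<\Lambda$, and zero otherwise. For the moment we prescribe the matrices $D$ in (18). We arrange that after stage $k$, for $0\le k\le K$,

- $R$ is strictly upper triangular, and
- row $\omega$ of $R$ equals $\omega\pi_k$ whenever $|\omega|\le2^K-2^k$.

This holds for $k=0$. In stage $k+1$ we update the rows with $|\omega|\le2^K-2^{k+1}$, one in each step. Each of these steps reads $X$ as it was after stage $k$.

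Row $\omega$ of $R^2$ is then $\omega\pi_k^2$. Row $\omega$ of $X=I-R$ is $\omega(1-\pi_k)$, and the moduli of its entries sum to $1+v_k$. Let $\zeta$ be the column vector of the signs of these entries, and prescribe
$$D=\tilde u\,\zeta\,\mathbf 1_{\omega'}^T,\qquad\omega'=\omega g_{k+1}.\tag{19}$$
Row $\omega$ of $XDX$ is $c_k$ times row $\omega'$ of $X$. Since $|\omega'|\le2^K-2^k$, the latter row is $\omega'(1-\pi_k)$. By (18), the new row $\omega$ of $R$ is $\omega\pi_{k+1}$, as required.

After stage $K$, update row $\emptyset$ once more, using the current $X$ and (19) with $\omega=\omega'=\emptyset$. This gives an upper triangular matrix $\hat R$ whose only nonzero diagonal entry is $\hat R_{\emptyset\emptyset}=c$. Its first column is $c\mathbf 1_\emptyset$. So there is a vector $\psi$ with $\psi_\emptyset=1$ and
$$\hat R^{\,q}=c^q\,\mathbf 1_\emptyset\psi^T\qquad\text{for all }q\ge n.\tag{20}$$
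At most $Kn+1$ steps have been used.

*Step 3: the function.* Let $\xi=0$, $L=u$ and $x(0)=\mathbf 1$, so that (17) holds. We precede the steps above by a step $0$ that updates only $x$. We shall have $F(\mathbf 1)=\mathbf 1$, and hence $x(1)=R(0)\mathbf 1\in\{0,v\}^n$.

Reading each component at time $0$ or at time $1$ produces $2^n$ *mixed points*. Their mutual distances are at least $1-v$, and all except $x(1)$ have norm $1$. To each step of Step 2 assign its own mixed point $y\ne x(1)$ as Jacobian point, and let $\zeta_y,\omega'_y$ be the data in (19).

Choose $0<\varepsilon<(1-v)/2$ with $u(1-\varepsilon)^\theta\ge\tilde u$. Truncate the linear function $\tilde u(x-y)_{\omega'_y}$ from above and below at $\pm\tilde u\max\{0,\varepsilon/2-\|x-y\|\}$. Then convolve it with an even mollifier supported in the ball of radius $\varepsilon/8$. The result $\chi_y$ is smooth and supported in the $\varepsilon$-ball around $y$. It agrees with the linear function near $y$, and it has Lipschitz constant at most $\tilde u$ in the maximum norm. Put
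$$F(x)=x+\sum_y\zeta_y\chi_y(x).$$
The balls are disjoint. On each of them $\|F'(x)-I\|\le\tilde u\le u\|x\|^\theta$, and outside them $F(x)=x$. Thus (4) holds everywhere. Moreover, $F$ fixes every mixed point, $F'(x(1))=I$, and $F'(y)-I$ is the prescribed matrix (19). So the Newton-Schulz iteration for $F$ produces $\hat R$.

*Step 4: divergence.* Since $\psi_\emptyset=1$, some mixed point $y$ has $\psi^Ty\ne0$. Repeatedly update all of $X$, using its current value and the Jacobian point $x(1)$. Each such step squares $R$. Stop when $R=\hat R^{\,q}$ with $q\ge n$ and $c^q|\psi^Ty|>2$. Then update $x$ with $x^1=y$ and the current $X$. By (20), the new $x$ is a multiple of $\mathbf 1_\emptyset$ of norm greater than $2$.

From now on update everything in every step, without delay. As $F(x)=x$ for $\|x\|>2$, each step squares $R$ and multiplies $x$ by a factor of at least $c$. Hence $\|x(j)\|\to\infty$. The schedule is row-wise, and it is regulated because only finitely many of its steps are not synchronous. □

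For $v\le1/3$ the condition is $L\|x(0)-\xi\|^\theta\le1/8$. The constant cannot be raised even if $X(0)=A^{-1}$ exactly.

No condition of the form (17) with $v>0$ is sufficient once single entries of $X$ may be updated. To see this, let $F$ be linear, let $0<v<1$, and take
$$A^{-1}=\begin{pmatrix}1&1\\1&1+\varepsilon\end{pmatrix},\qquad X(0)=(1-v)A^{-1}.$$
After an update of $X_{11}$ alone, $R$ has the eigenvalue $v-(v-v^2)(1+\varepsilon)/\varepsilon$. For small $\varepsilon>0$ this is less than $-1$, and synchronous continuation makes $X(j)$ unbounded.

**Remark.** The lower bounds are worst-case statements. The function in Theorem 3.2(ii) depends on the schedule, and its derivative is only shown to satisfy a Hölder condition at the root. If the entries of a Jacobian are evaluated at different points, (11) still holds for the Schulz operator, but we do not claim that it is attained for each such schedule. In Theorem 3.3(ii) the dimension depends on $u$ and $v$, so for a fixed $n$ the area of attraction may be larger.
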